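\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\Fact}{\mathrm{Fact}}
\newcommand{\Pref}{\mathrm{Pref}}
\newcommand{\tow}{\mathrm{tow}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\T}{\mathrm{T}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Claim}{Claim}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Notation}{Notation}
\newtheorem{Problem}{Problem}
\newtheorem{Remark}{Remark}
\renewcommand{\thesection}{\Roman{section}}

\title{\bf Optimal Restriction of the Discrete Dynamics for\\ Exact Model Reduction of Linear Switched Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A discrete-time linear switched system may have an exact model of lower order once its switching sequences are restricted. We study how much switching, measured by entropy, can be kept for a prescribed order. Every prefix closed restriction under which a reduced model is exact can be replaced by a regular one with an arbitrarily small loss of entropy, even if the modes are only partly controllable. Over all time-invariant restrictions and all real models of a given order, the largest entropy is attained. For rational data it can be computed to any accuracy, together with a nearly optimal automaton and reduced model. No efficient algorithm exists: feasibility is \textsc{Tower}-complete under full control of the modes and \textsc{Ackermann}-complete in general, and positivity of the optimal entropy is undecidable.
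\end{abstract}

\section{INTRODUCTION}

A discrete-time linear switched system (DTLSS) consists of finitely many linear systems on a common state space, and a signal $\sigma$ which selects one of them at each instant:
\begin{equation}\label{eq:sys}
\Sigma:\qquad x(t+1)=A_{\sigma(t)}x(t)+B_{\sigma(t)}u(t),\qquad y(t)=C_{\sigma(t)}x(t),\qquad x(0)=x_0 .
\end{equation}
Here $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, $y(t)\in\mathbb R^p$ and $\sigma(t)\in Q=\{1,\dots,D\}$, $D\ge2$. Ba\c{s}tu\u{g}, Petreczky, Wisniewski and Leth \cite{BPWL14} observed that even a minimal DTLSS can lose states, with no error, if $\sigma$ is confined to a set $L$ of switching sequences. They gave a reduction algorithm for a given regular language $L$. Their approach raises two questions. How far must the switching be restricted in order to reach a prescribed order $r$? And is anything lost by using only regular languages?

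\medskip\noindent\textbf{Contribution of the paper.}
We treat both the language $L$ and the reduced model $\bar\Sigma$ as unknowns. The freedom left by $L$ is measured by its entropy $h(L)$, the exponential growth rate of its number of words. We require that $L$ lie in a prescribed regular language, and that a supervisor with given, possibly partial, control of the modes can enforce it. The results are as follows.
\begin{enumerate}
\item \emph{Finite automata suffice.} If $\bar\Sigma$ is exact on an enforceable prefix closed language $L$, however complicated, then for every $\delta>0$ it is exact on an enforceable regular language of entropy at least $h(L)-\delta$ (Theorem~\ref{th:regular}).
\item \emph{The optimal trade-off is computable.} Suppose that the restrictions are time-invariant, i.e., closed under taking factors. Then the largest entropy compatible with order $r$ is attained. It is determined up to $\delta$ by a finite horizon which does not depend on the entries of $\Sigma$ (Theorem~\ref{th:horizon}). For rational $\Sigma$, an algorithm decides feasibility and returns an automaton and a model within $\delta$ of the optimum (Theorem~\ref{th:alg}). The optimum is over all real models of order $r$, not only projections of $\Sigma$.
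\item \emph{Limits.} Feasibility is \textsc{Tower}-complete under full control and \textsc{Ackermann}-complete in general (Theorem~\ref{th:complexity}). Positivity of the optimum is undecidable, and for $x_0\ne0$ the optimum cannot even be approximated if time-invariance is dropped (Theorem~\ref{th:undec}). The loss $\delta$ in the first item cannot be avoided (Section~\ref{sec:example}).
\end{enumerate}
The difficulty is that exactness involves infinitely many equations. Counting the words of length $N$ on which a model is exact gives only an upper bound on the entropy, since these words need not be extendable or freely concatenable. The main step, Lemma~\ref{lem:block}, turns such a count into a set of blocks which can be concatenated in any order. It does so uniformly in the unknown model.

\medskip\noindent\textbf{Motivation.}
We mention two situations in which the restriction is a design variable.

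\emph{(1) Joint design of supervisory logic and plant model.} Suppose that a verification or synthesis tool can handle $r$ continuous states. One may then look for the most permissive switching logic under which the plant has an exact model of order $r$. A logic with counters or other unbounded memory could conceivably do much better than a finite automaton. Theorem~\ref{th:regular} shows that it cannot.

\emph{(2) Disturbance decoupling by switching.} Let $x_0=0$ and $r=0$, and regard $u$ as a disturbance. The zero model is exact on $L$ precisely when $u$ does not affect $y$ along $L$. The results then decide whether a supervisor can decouple the disturbance by switching alone, and how much switching freedom it can leave.

\medskip\noindent\textbf{Related work.}
Realization and exact reduction under a \emph{given} constraint are studied in \cite{Pet11,BPWL14,BPWL16,PEDJ16}. The idea of choosing a switching constraint of large entropy is due to Gomes, Jungers, Legat and Vangheluwe \cite{GJLV18}. Their goal is stability, and they ask how conservative regular languages are for that goal. Uniform exponential stability is certified by words of one fixed length, whereas exactness is not.

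Lemma~\ref{lem:block} is a quantitative counterpart of a result of Buzzi \cite{Buz05}, who showed that eventually Markovian subshifts of positive entropy are entropy-conjugate to countable Markov shifts. That result concerns one subshift at a time, while we need a bound which is uniform over a continuum of models. Inner and outer approximations of entropy are used in \cite{BDWY}. A decidable language alone does not make entropy computable \cite{HS08}. Finite-horizon and periodicity arguments for observability of switched systems appear in \cite{BE03,JKH}.

We also borrow several standard ideas: largest enforceable sublanguages from supervisory control \cite{WR87}, components of a finite union of subspaces as automaton states from \cite{BS21}, nested counters from \cite{Sto74}, and the detection of an illegal decrement by an algebraic equation from \cite{BDSW17}.

\medskip\noindent\textbf{Outline.}
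Sections~\ref{sec:prelim} and~\ref{sec:lss} collect notation and basic facts. Section~\ref{sec:problem} states the problem. Section~\ref{sec:main} proves that regular languages suffice, and Section~\ref{sec:alg} gives the algorithm. Section~\ref{sec:complexity} treats complexity, and Section~\ref{sec:example} works out an example.

\section{PRELIMINARIES: NOTATION AND TERMINOLOGY}\label{sec:prelim}

We write $Q^*$ for the set of finite words over $Q$, and $\varepsilon$ for the empty word. If $w=uvz$, then $u$ is a \emph{prefix} and $v$ is a \emph{factor} of $w$. For $L\subseteq Q^*$, the sets of prefixes and factors of words of $L$ are $\Pref(L)$ and $\Fact(L)$. We call $L$ \emph{prefix closed} if $\Pref(L)=L$, and \emph{time-invariant} if $\Fact(L)=L$. We put
\[
L[N]=L\cap Q^N,\qquad L/s=\{u\in Q^*\mid us\in L\},\qquad\text{so that}\quad L/(ws)=(L/s)/w .
\]
A language is \emph{regular} if it is accepted by a non-deterministic finite automaton (NDFA). The operations $\Pref$ and $\Fact$ preserve regularity, effectively.

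Logarithms have base $2$, and $\log0=-\infty$. The \emph{entropy} of $L$ is $h(L)=\limsup_N\frac1N\log|L[N]|$. If $L$ is time-invariant, then $|L[N]|$ is submultiplicative in $N$, and hence
\begin{equation}\label{eq:fekete}
h(L)=\inf_{N\ge1}\tfrac1N\log|L[N]| .
\end{equation}

We use two facts from real algebraic geometry \cite{BPR}. First, decreasing sequences of real algebraic sets stabilize, and so arbitrary intersections of such sets are algebraic. Second, solvability over $\mathbb R$ of a Boolean combination of polynomial equations and inequalities with rational coefficients is decidable in elementary time. If a solution exists, one with algebraic coordinates can be computed.

Let $\tow(0)=1$ and $\tow(k+1)=2^{\tow(k)}$. The class \textsc{Tower} consists of the problems decidable in time $\tow(\pi(\text{input size}))$ for an elementary function $\pi$. The class \textsc{Ackermann} is defined likewise, with the Ackermann function and primitive recursive $\pi$. Completeness refers to elementary and primitive recursive reductions respectively \cite{Sch16}.

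\section{LINEAR SWITCHED SYSTEMS}\label{sec:lss}

Throughout, $\Sigma$ is a DTLSS \eqref{eq:sys} of order $n$. A second DTLSS $\bar\Sigma$ has the same $Q,m,p$, has order $r$, and has data $\bar A_q,\bar B_q,\bar C_q,\bar x_0$. The system of order $0$ has zero output. For any family of square matrices indexed by letters, we write $A_w=A_{q_k}\cdots A_{q_1}$ if $w=q_1\cdots q_k$, and $A_\varepsilon=I$.

\begin{Definition}[$L$-equivalence \cite{BPWL14}]
The systems $\Sigma$ and $\bar\Sigma$ are \emph{$L$-equivalent} if their outputs at time $t$ agree for all inputs whenever $\sigma(0)\cdots\sigma(t)\in L$. We also say that $\bar\Sigma$ is \emph{exact} on $L$.
\end{Definition}

\begin{Notation}[Error system]
The difference of the two outputs is the output of the DTLSS of order $d=n+r$ with
\[
\tilde A_q=\diag(A_q,\bar A_q),\qquad
\tilde B_q=\begin{bmatrix}B_q\\ \bar B_q\end{bmatrix},\qquad
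\tilde C_q=\begin{bmatrix}C_q&-\bar C_q\end{bmatrix},\qquad
\tilde x_0=\begin{bmatrix}x_0\\ \bar x_0\end{bmatrix}.
\]
\end{Notation}

This output is an affine function of the inputs. Setting its coefficients, the Markov parameters, to zero gives the following criterion.

\begin{Lemma}[{\cite[Corollary 1]{BPWL14}}]\label{lem:markov}
Let $L$ be prefix closed. Then $\Sigma$ and $\bar\Sigma$ are $L$-equivalent if and only if, for all $q_0,q\in Q$ and $v\in Q^*$,
\[
vq\in L\implies\tilde C_q\tilde A_v\tilde x_0=0,\qquad\qquad
q_0vq\in\Fact(L)\implies\tilde C_q\tilde A_v\tilde B_{q_0}=0 .
\]
\end{Lemma}

\section{MODEL REDUCTION BY CHOOSING THE SET OF ADMISSIBLE SEQUENCES}\label{sec:problem}

At each instant a supervisor announces which modes may come next. Its authority is described by a non-empty family $\mathcal E$ of non-empty subsets of $Q$: the announced set must contain a member of $\mathcal E$.

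\begin{Definition}[Enforceable language]
A language $L$ is \emph{enforceable} if it is prefix closed and, for every $w\in L$, there is $E\in\mathcal E$ with $wE\subseteq L$.
\end{Definition}

We speak of \emph{full control} if $\mathcal E$ consists of all singletons. Enforceability then means that every word of $L$ can be continued in $L$. The choice $\mathcal E=\{Q_u\}$ models a set $Q_u$ of modes, such as faults, which cannot be disabled. A non-empty enforceable language has words of every length, so its entropy is at least $0$. If $L$ is enforceable, so is $\Fact(L)$, because $uwE\subseteq L$ implies $wE\subseteq\Fact(L)$.

We also fix a non-empty, regular, prefix closed language $K$ of physically possible sequences, given by an NDFA.

\begin{Definition}[Admissible pair and capacity]
A pair $(L,\bar\Sigma)$ is \emph{admissible} if $L\subseteq K$, $L$ is enforceable, and $\bar\Sigma$ is $L$-equivalent to $\Sigma$. Let $K$ be time-invariant, and let $\mathcal M$ be a non-empty set of DTLSSs of order $r$. The \emph{capacity} is
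\begin{equation}\label{eq:cap}
c(\Sigma,\mathcal M)=\sup\{h(L)\mid(L,\bar\Sigma)\text{ admissible},\ L\text{ time-invariant},\ \bar\Sigma\in\mathcal M\}.
\end{equation}
We write $c_r(\Sigma)$ if $\mathcal M$ consists of all DTLSSs of order $r$. We say that the reduction is \emph{feasible} if the capacity is not $-\infty$, i.e., if some $L$ in \eqref{eq:cap} is non-empty.
\end{Definition}

Models of order less than $r$ are included in $c_r(\Sigma)$ by padding with zeros. We identify a model with the vector of its entries. Positive models, or models with a common quadratic Lyapunov function, then form semialgebraic classes $\mathcal M$.

\begin{Problem}[Optimal restriction]\label{prob}
Given $\Sigma$, $\mathcal E$, a time-invariant $K$, $\mathcal M$ and $\delta>0$, decide whether the reduction is feasible. If so, find an admissible pair $(L,\bar\Sigma)$ such that $\bar\Sigma\in\mathcal M$, $L$ is regular and time-invariant, and $h(L)\ge c(\Sigma,\mathcal M)-\delta$.
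\end{Problem}

\begin{Remark}
If $x_0=0$, then requiring $L$ to be time-invariant does not change $c_r(\Sigma)$. Indeed, by Lemma~\ref{lem:markov}, an admissible pair remains admissible when $\bar x_0$ is replaced by $0$ and $L$ by $\Fact(L)$.
\end{Remark}

\section{MODEL REDUCTION ALGORITHM: PRELIMINARIES}\label{sec:main}

We first prove a counting lemma for languages which carry a bounded rank function. We then show that the largest admissible language of a model carries one, with a bound independent of the model.

\begin{Definition}[Rank function]
Let $P$ be prefix closed. A \emph{rank function of height $H$} for $P$ is a map $\rho:\Fact(P)\to\{0,\dots,H\}$ such that, whenever $sv\in\Fact(P)$,
\[
\rho(s)\le\rho(sv),\qquad\text{and}\qquad\rho(s)=\rho(sv)\implies P/s=P/(sv).
\]
\end{Definition}

In other words, as more of the future is revealed, the set of pasts compatible with it can shrink at most $H$ times while staying non-empty.

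\begin{Notation}[Horizon]
For integers $H,b\ge0$, let $k_0=b+4$, $k_{j+1}=D^{3(k_j+1)}$, and $N(H,b)=k_{H+1}$.
\end{Notation}

\begin{Lemma}[From a finite count to a block code]\label{lem:block}
Let $P$ be prefix closed, with a rank function of height $H$. Put $F=\Fact(P)$ and $N=N(H,b)$. If $F[N]\ne\emptyset$, then there are a word $u$, a length $1\le\ell\le N$ and a non-empty set $W\subseteq Q^\ell$ such that
\[
uW^*\subseteq P\qquad\text{and}\qquad\tfrac1\ell\log|W|\ge\tfrac1N\log|F[N]|-2^{-b}.
\]
\end{Lemma}

The proof rests on one claim. For $s\in F$, call $w$ a \emph{loop at $s$} if $P/(ws)=P/s$. Let $W(s,\ell)$ be the set of such loops of length $\ell$, and put
\[
\lambda=\max\{|W(s,\ell)|^{1/\ell}\mid s\in F,\ 1\le\ell\le N\}.
\]
This is a maximum over finitely many values. Let $F^j$ be the set of words of $F$ all of whose factors have rank less than $j$. Thus $F^0=\emptyset$ and $F^{H+1}=F$. Put $\alpha_j=|F^j[k_j]|^{1/k_j}$. Each of $\lambda,\alpha_j$ is either $0$ or at least $1$.

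\begin{Claim}\label{claim}
For $0\le j\le H$ and $\mu_j=D^{k_j+1}$, we have $\alpha_{j+1}\le2^{10/\mu_j}\max\{\alpha_j,\lambda\}$.
\end{Claim}

\begin{proof}
Write $k=k_j$, $\mu=\mu_j$, $T=k_{j+1}=\mu^3$ and $\beta=\max\{\alpha_j,\lambda\}$. Let $z\in F^{j+1}[T]$. For $0\le t\le T$, let $z_t$ be $z$ without its first $t$ letters, and let $s_t$ be the prefix of $z_t$ of length $\min\{k,T-t\}$. Call the position $t$ \emph{settled} if $P/z_t=P/s_t$. The position $T$ is settled.

If $t$ is not settled, then $\rho(s_t)<\rho(z_t)\le j$, so every prefix of $s_t$ has rank less than $j$. Consequently,
\begin{equation}\label{eq:gap}
\text{if none of }t,\dots,t+k-1\text{ is settled, then }s_t\in F^j[k].
\end{equation}
Indeed, every factor of $s_t$ is a prefix of one of $s_t,\dots,s_{t+k-1}$.

We now read $z$ in rounds, starting at position $0$. A round which starts at $t$ has three steps.
\begin{enumerate}
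\item Move to the first settled position $t'\ge t$. Call the word passed a \emph{gap}.
\item Move to the last position $t''\le T$ with $P/z_{t''}=P/z_{t'}$.
\item If $t''=T$, stop. Otherwise pass one more letter and start a new round.
\end{enumerate}
The word $w$ passed in the second step is a loop at $s_{t'}$, because
\[
P/(ws_{t'})=(P/s_{t'})/w=(P/z_{t''})/w=P/z_{t'}=P/s_{t'} .
\]
By the choice of $t''$, different rounds have different sets $P/s_{t'}$. There are fewer than $\mu$ words of length at most $k$, so there are fewer than $\mu$ rounds.

Suppose that $\beta=0$. Then all loops are empty, and by \eqref{eq:gap} all gaps are shorter than $k$. Hence $T\le\mu k<\mu^3$, which is false. So no word $z$ exists, and $\alpha_{j+1}=0$.

Suppose that $\beta\ge1$. Cut a gap of length $g$ into blocks of length $k$ and a shorter remainder. By \eqref{eq:gap}, there are at most $D^{k-1}\beta^g$ possible gaps of this length. There are at most $\mu\beta^\ell$ possible loops of length $\ell$, the factor $\mu$ accounting for $s_{t'}$. The extra letter has $D$ values. So for $i$ rounds with prescribed gap and loop lengths there are at most $(\mu D^k)^i\beta^T\le(\mu^2/2)^i\beta^T$ words $z$. The lengths can be chosen in at most $(T+1)^{2i}$ ways. Since $\mu(T+1)\le\mu^5$,
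\[
|F^{j+1}[T]|\le\beta^T\sum_{i=1}^{\mu}2^{-i}\bigl(\mu(T+1)\bigr)^{2i}\le\beta^T\mu^{10\mu}.
\]
Taking $T$th roots gives $\alpha_{j+1}\le\beta\mu^{10/\mu^2}\le\beta\,2^{10/\mu}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
We have $\mu_j\ge2^{b+5+j}$, so $\sum_j10/\mu_j<2^{-b}$. As $\alpha_0=0$, Claim~\ref{claim} yields
\[
1\le|F[N]|^{1/N}=\alpha_{H+1}\le2^{2^{-b}}\lambda .
\]
Choose $W=W(s,\ell)$ attaining $\lambda$. It is non-empty and has the required size. If $w,w'$ are loops at $s$, then $P/(w'ws)=(P/s)/w'=P/s$. So every word of $W^*$ is a loop at $s$. Since $s\in F$ and $P$ is prefix closed, there is $u\in P/s$. Then $uW^*s\subseteq P$, and hence $uW^*\subseteq P$.
\end{proof}

We next describe the largest admissible language of a fixed model $\bar\Sigma$. Two cases are treated together. The value $\theta=0$ stands for prefix closed languages. The value $\theta=1$ stands for time-invariant languages, and in that case $K$ is assumed time-invariant. Define
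\begin{equation}\label{eq:gram}
\begin{aligned}
G(\varepsilon)&=\tilde x_0\tilde x_0^\T,&\qquad G(wq)&=\tilde A_qG(w)\tilde A_q^\T+\tilde B_q\tilde B_q^\T+\theta\,\tilde x_0\tilde x_0^\T,\\
e(\varepsilon)&=0,& e(wq)&=e(w)+\tr\bigl(\tilde C_qG(w)\tilde C_q^\T\bigr),
\end{aligned}
\end{equation}
and $V=\{w\in K\mid e(w)=0\}$. Expanding \eqref{eq:gram} shows that $e(w)$ is a sum of squared Frobenius norms. It has a term $\|\tilde C_q\tilde A_v\tilde B_{q_0}\|^2$ for each occurrence of a factor $q_0vq$ in $w$. It has a term $\|\tilde C_q\tilde A_v\tilde x_0\|^2$ for each prefix $vq$ if $\theta=0$, and for each occurrence of a factor $vq$ if $\theta=1$. By Lemma~\ref{lem:markov}, $V$ is therefore the largest prefix closed ($\theta=0$), respectively time-invariant ($\theta=1$), subset of $K$ on which $\bar\Sigma$ is exact.

Take a complete deterministic automaton for $K$, with $\kappa$ states. Let $\xi(w)\in\mathbb R^\nu$, $\nu=d^2+2+\kappa$, consist of $G(w)$, $e(w)$, the constant $1$, and the unit vector of the state reached by $w$. There are matrices $M_q$ and a linear subspace $Y_0$ such that
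\[
\xi(wq)=M_q\xi(w),\qquad V=\{w\mid\xi(w)\in Y_0\}.
\]
Namely, $Y_0$ is the subspace where the coordinate $e$ and the coordinates of the rejecting states vanish. Writing $M_q^{-1}$ for preimages, put
\begin{equation}\label{eq:iter}
Y_{t+1}=Y_0\cap\bigcup_{E\in\mathcal E}\ \bigcap_{q\in E}M_q^{-1}Y_t .
\end{equation}

\begin{Notation}[Arrangements]
An \emph{arrangement} is a finite non-empty union of linear subspaces of $\mathbb R^\nu$. Its \emph{components} are the maximal subspaces contained in it. Since $\mathbb R$ is infinite, a subspace contained in a finite union of subspaces lies in one of them.
\end{Notation}

\begin{Lemma}[Uniform termination]\label{lem:term}
Every decreasing sequence of arrangements stabilizes. The sets $Y_t$ form such a sequence, and $Y_t$ has at most $g(t)=2^{(2D)^t}$ components. Let $\Lambda_0(t)=t+1$, and let $\Lambda_{i+1}(t)$ be the result of applying $\Lambda_i$ to $t$ exactly $g(t)+1$ times. Then $Y_t$ is constant for $t\ge\tau:=\Lambda_{\nu+1}(0)$.
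\end{Lemma}

\begin{proof}
The \emph{signature} of an arrangement lists its numbers of components of dimensions $\nu,\nu-1,\dots,0$. Let $Z'\subsetneq Z$ be arrangements, and let $i$ be the largest dimension in which their sets of components differ. An $i$-dimensional component of $Z'$ lies in a component of $Z$. The latter cannot be larger, for it would then be a component of $Z'$ too. So the $i$-dimensional components of $Z'$ form a proper subset of those of $Z$. The signature thus decreases lexicographically, which proves the first assertion.

The sets $Y_t$ decrease, since \eqref{eq:iter} is monotone in $Y_t$. They are constant as soon as two consecutive ones agree. If $Y_t$ has $a$ components, then $Y_{t+1}$ is a union of at most $2^Da^D$ subspaces. This gives the bound $g(t)$.

We show by induction on $i$ that, if the sequence decreases strictly at every step from time $t$ to time $\Lambda_i(t)$, then the signatures at these two times differ outside their last $i$ entries. This is clear for $i=0$. Suppose that it holds for $i$ and fails for $i+1$. Then all signatures between the times $t$ and $\Lambda_{i+1}(t)$ agree outside their last $i+1$ entries. Each of the $g(t)+1$ applications of $\Lambda_i$ must therefore lower the $(i+1)$th entry from the end. This is impossible, as that entry starts at a value at most $g(t)$. For $i=\nu+1$ no entries remain, so the sequence cannot decrease strictly at every step from $0$ to $\tau$.
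\end{proof}

Put $Y=Y_\tau$ and
\begin{equation}\label{eq:P}
P=\{w\mid\xi(v)\in Y\text{ for every prefix }v\text{ of }w\},\qquad H=(2g(\tau)+1)^\nu .
\end{equation}
The numbers $\tau$ and $H$ depend only on $n,r,D$ and $\kappa$.

\begin{Lemma}[The largest admissible language]\label{lem:P}
The language $P$ is the largest enforceable subset of $V$. It is time-invariant if $\theta=1$. It has a rank function of height $H$.
\end{Lemma}

\begin{proof}
Since $Y$ is a fixed point of \eqref{eq:iter}, $P$ is enforceable and contained in $V$. If $L\subseteq V$ is enforceable, then $\xi(L)\subseteq Y_t$ for all $t$ by induction, so $L\subseteq P$. If $\theta=1$, then $\Fact(P)$ is an enforceable subset of $V$, so it equals $P$.

Let $\phi(x)=\prod_U\mathrm{dist}(x,U)^2$, where $U$ runs over the components of $Y$. This is a polynomial of degree at most $2g(\tau)$ whose zero set is $Y$. Let $\Phi(s)$ be the linear span of the polynomials $x\mapsto\phi(M_vx)$, where $v$ runs over the prefixes of $s$. Then $\Phi(s)\subseteq\Phi(sv)$ for all words $s,v$, and $\dim\Phi(s)\le H$. Moreover,
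\[
P/s=\{u\in P\mid\psi(\xi(u))=0\text{ for all }\psi\in\Phi(s)\}
\]
depends only on $\Phi(s)$. Hence $\rho(s)=\dim\Phi(s)$ is a rank function.
\end{proof}

The language $\Pref(uW^*)$ supplied by Lemma~\ref{lem:block} need not be enforceable, because the supervisor may be unable to keep the switching inside the blocks. The next lemma repairs this with finite memory.

\begin{Lemma}[Regular enforceable extension]\label{lem:ext}
Let $R$ be non-empty, regular and prefix closed. If $R\subseteq P$, then there is a regular enforceable language $L'$ with $R\subseteq L'\subseteq P$. If $\Sigma$ and $\bar\Sigma$ have algebraic entries, then the inclusion $R\subseteq P$ is decidable, and an NDFA for $L'$ can be computed.
\end{Lemma}

\begin{proof}
For $w\in R$, put $R_w=\{v\mid wv\in R\}$ and $Z_w=\bigcap_{v\in R_w}M_v^{-1}Y\subseteq Y$. The sets $Z_w$ are the limits of the decreasing iteration
\[
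Z_w^0=Y,\qquad Z_w^{i+1}=Y\cap\bigcap_{q:\,wq\in R}M_q^{-1}Z^i_{wq}.
\]
These sets depend only on $R_w$, which takes finitely many values. By Lemma~\ref{lem:term} the iteration terminates. So the $Z_w$ are finitely many arrangements. For algebraic data, both $Y$ and the $Z_w$ are computable by linear algebra. Finally, $R\subseteq P$ holds if and only if $\xi(\varepsilon)\in Z_\varepsilon$.

Assume that this holds. Define an NDFA whose states are the components of $Y$ and of all $Z_w$. Every state is accepting. The initial state is a component of $Z_\varepsilon$ which contains $\xi(\varepsilon)$. There is a transition $U\to_qU'$ whenever $M_qU\subseteq U'$. Let $L'$ be the accepted language, which is prefix closed.

If $w$ leads to $U$, then $\xi(w)\in U\subseteq Y$. Thus $L'\subseteq P$. If $wq\in R$, then $M_qZ_w\subseteq Z_{wq}$, so each component of $Z_w$ has a $q$-transition to a component of $Z_{wq}$. Thus $R\subseteq L'$.

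By \eqref{eq:iter}, each state $U\subseteq Y$ is covered by the finitely many subspaces $\bigcap_{q\in E}M_q^{-1}U_q$, where $E\in\mathcal E$ and the $U_q$ are components of $Y$. It lies in one of them. For that $E$, the state $U$ has a $q$-transition for every $q\in E$. Thus $L'$ is enforceable.
\end{proof}

\begin{Theorem}[Finite automata suffice]\label{th:regular}
Let $(L,\bar\Sigma)$ be admissible and let $\delta>0$. There is a regular language $L'$ such that $(L',\bar\Sigma)$ is admissible and $h(L')\ge h(L)-\delta$. If $L$ and $K$ are time-invariant, then $L'$ can be chosen time-invariant.
\end{Theorem}

\begin{proof}
We may assume $L\ne\emptyset$. Take $\theta=1$ in the time-invariant case and $\theta=0$ otherwise. By Lemma~\ref{lem:P}, $L\subseteq P$. Hence $F=\Fact(P)$ has words of every length. Apply Lemma~\ref{lem:block} with $2^{-b}\le\delta$, and put $R=\Pref(uW^*)\subseteq P$. By \eqref{eq:fekete},
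\[
h(R)\ge\tfrac1\ell\log|W|\ge\tfrac1N\log|F[N]|-\delta\ge h(F)-\delta\ge h(L)-\delta .
\]
Lemma~\ref{lem:ext} now gives $L'$. If $\theta=1$, replace it by $\Fact(L')$, which is still contained in $P$.
\end{proof}

Note that $L'$ need not be a subset of $L$. Stability can nevertheless be carried over. Call a pair $(L,\bar\Sigma)$ \emph{stable} if there are $a>0$ and $0<\gamma<1$ such that $\|\tilde A_w\|\le a\gamma^{|w|}$ for all $w\in L$. This says that both systems are uniformly exponentially stable along $L$.

\begin{Corollary}
If $L$ and $K$ are time-invariant and $(L,\bar\Sigma)$ is admissible and stable, then the pair $(L',\bar\Sigma)$ in Theorem~\ref{th:regular} can be chosen stable.
\end{Corollary}

\begin{proof}
Choose $j\ge1$ with $\|\tilde A_w\|\le\frac12$ on $L[j]$. Let $K'$ consist of the words of $K$ whose factors of length $j$ all lie in $L$. It is regular and time-invariant, it contains $L$, and $\|\tilde A_w\|=O(2^{-|w|/j})$ on $K'$. Apply Theorem~\ref{th:regular} with $K'$ in place of $K$.
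\end{proof}

\section{MODEL REDUCTION ALGORITHM}\label{sec:alg}

We now let the model vary. In this section $K$ is time-invariant and $\theta=1$. We write $P(\bar\Sigma)$ for the language in \eqref{eq:P}. By Lemma~\ref{lem:P},
\[
c(\Sigma,\mathcal M)=\sup_{\bar\Sigma\in\mathcal M}h(P(\bar\Sigma)).
\]
The corresponding finite-horizon quantity is $a_N=\max_{\bar\Sigma\in\mathcal M}|P(\bar\Sigma)[N]|$.

\begin{Lemma}\label{lem:algebraic}
For every word $w$, the models $\bar\Sigma$ of order $r$ with $w\in P(\bar\Sigma)$ form a real algebraic set. For rational $\Sigma$, a formula with rational coefficients which defines it can be computed.
\end{Lemma}

\begin{proof}
The condition $\xi(v)\in Y_0$ says that $v\in K$ and $e(v)=0$, and $e(v)$ is a polynomial in the entries of $\bar\Sigma$. The condition $\xi(v)\in Y_{t+1}$ says that $\xi(v)\in Y_0$ and that, for some $E\in\mathcal E$, $\xi(vq)\in Y_t$ for all $q\in E$. Unfold this $\tau$ times for every prefix $v$ of $w$. Since $\tau$ does not depend on $\bar\Sigma$, the result is a finite combination of polynomial equations by conjunctions and disjunctions.
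\end{proof}

\begin{Theorem}[The capacity]\label{th:horizon}
Let $K$ be time-invariant, and let $\mathcal M$ be any non-empty set of DTLSSs of order $r$.
\begin{enumerate}
\item[(i)] The supremum in \eqref{eq:cap} is attained.
\item[(ii)] For every integer $b\ge0$ and $N=N(H,b)$, with $H$ as in \eqref{eq:P},
\[
c(\Sigma,\mathcal M)\le\tfrac1N\log a_N\le c(\Sigma,\mathcal M)+2^{-b}.
\]
In particular, the reduction is feasible if and only if $a_N>0$.
\end{enumerate}
\end{Theorem}

\begin{proof}
(i) Write $c=c(\Sigma,\mathcal M)$. If $c=-\infty$, take $L=\emptyset$. Otherwise, for real $\gamma$, let $X_\gamma$ be the set of all models of order $r$ with $h(P(\bar\Sigma))\ge\gamma$. By \eqref{eq:fekete},
\[
X_\gamma=\bigcap_{N\ge1}\ \bigcup_{S\subseteq Q^N,\ |S|\ge2^{N\gamma}}\ \bigcap_{w\in S}\{\bar\Sigma\mid w\in P(\bar\Sigma)\}.
\]
This set is algebraic by Lemma~\ref{lem:algebraic}. The decreasing sequence $X_{c-1/i}$, $i\ge1$, therefore stabilizes, and its intersection is $X_c$. Each of its members meets $\mathcal M$, so $X_c$ does too.

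(ii) The first inequality follows from \eqref{eq:fekete}. The second is trivial if $a_N=0$. Otherwise, let $\bar\Sigma$ attain $a_N$. Since $P(\bar\Sigma)$ is time-invariant, Lemmas~\ref{lem:P} and~\ref{lem:block} give $W\subseteq Q^\ell$ with $W^*\subseteq P(\bar\Sigma)$ and
\begin{equation}\label{eq:W}
h(P(\bar\Sigma))\ge\tfrac1\ell\log|W|\ge\tfrac1N\log a_N-2^{-b}.
\end{equation}
As $c\ge h(P(\bar\Sigma))$, this completes the proof.
\end{proof}

The second part of the proof translates into Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{Joint choice of the switching constraint and the reduced model}\label{alg}
\textbf{Inputs:} a rational $\Sigma$, the family $\mathcal E$, an NDFA for a time-invariant $K$, a non-empty class $\mathcal M$ of models of order $r$ defined by a semialgebraic formula with rational coefficients, and an integer $b\ge0$.\\
\textbf{Output:} ``infeasible'', or an NDFA $\mathcal A$, a model $\bar\Sigma$ and an estimate $\hat c$.
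\begin{algorithmic}[1]
\STATE Compute $\tau$, $H$ and $N=N(H,b)$.
\STATE For each $S\subseteq Q^N$, decide whether $S\subseteq P(\bar\Sigma)$ for some $\bar\Sigma\in\mathcal M$. Choose a largest such $S$.
\STATE If $S=\emptyset$, return ``infeasible''. Otherwise compute a corresponding $\bar\Sigma$ with algebraic entries.
\STATE Among all $1\le\ell\le N$ and $\emptyset\ne W\subseteq Q^\ell$ with $\Pref(W^*)\subseteq P(\bar\Sigma)$, maximize $|W|^{1/\ell}$.
\STATE Apply Lemma~\ref{lem:ext} to $R=\Pref(W^*)$ to obtain $L'$, and compute an NDFA $\mathcal A$ for $\Fact(L')$.
\RETURN $\mathcal A$, $\bar\Sigma$ and $\hat c=\frac1N\log|S|$.
\end{algorithmic}
\end{algorithm}

\begin{Theorem}[Correctness of Algorithm~\ref{alg}]\label{th:alg}
For inputs as specified, Algorithm~\ref{alg} terminates and solves Problem~\ref{prob} with $\delta=2^{-b}$. In the feasible case, the language $L$ accepted by $\mathcal A$ satisfies
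\[
\hat c-2^{-b}\le h(L)\le c(\Sigma,\mathcal M)\le\hat c .
\]
\end{Theorem}

\begin{proof}
Steps 2 and 3 are effective by Lemma~\ref{lem:algebraic} and Section~\ref{sec:prelim}, and $|S|=a_N$. By Theorem~\ref{th:horizon}, the feasibility test is correct and $c(\Sigma,\mathcal M)\le\hat c$. Steps 4 and 5 are effective by Lemma~\ref{lem:ext}. The set $W$ in \eqref{eq:W} is a candidate in Step 4, so $h(L)\ge\hat c-2^{-b}$. Finally, $L=\Fact(L')$ is time-invariant, enforceable and contained in $P(\bar\Sigma)$. Hence $(L,\bar\Sigma)$ is admissible, and $h(L)\le c(\Sigma,\mathcal M)$.
\end{proof}

\section{COMPLEXITY OF THE MODEL REDUCTION PROBLEM}\label{sec:complexity}

The horizon used by Algorithm~\ref{alg} is enormous. We show that growth of this kind is inherent in the problem. In this section $K=Q^*$, $\Sigma$ is rational, and $\mathcal M$ consists of all models of order $r\le n$. The systems in the lower bounds have $r+1$ inputs and $r+1$ outputs.

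\begin{Theorem}[Complexity]\label{th:complexity}\
\begin{enumerate}
\item[(i)] Under full control, feasibility is \textsc{Tower}-complete. For $D=2$ and any fixed $r\ge0$ and $0<\eta<1$, it is \textsc{Tower}-hard to distinguish $c_r(\Sigma)=-\infty$ from $c_r(\Sigma)\ge1-\eta$.
\item[(ii)] Under full control, with $D$ and $\delta$ fixed, every feasible instance of Problem~\ref{prob} is solved by an NDFA with at most $\tow(O(n))$ states. For $D=2$ and any fixed $r$, there are feasible instances of order $O(k)$ for which every solution needs at least $\tow(k)$ states.
\item[(iii)] If $\mathcal E$ is part of the input, feasibility is \textsc{Ackermann}-complete. Hardness holds for any fixed $r$.
\end{enumerate}
The upper time bounds in (i) and (iii) also hold for computing $c_r(\Sigma)$ to within $2^{-b}$, with $b$ part of the input.
\end{Theorem}

Before the proof we introduce a way of imposing rules on switching sequences.

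\begin{Definition}[Test]
A \emph{test of size $s$} over an alphabet $\Gamma$ is a non-negative function $f(w)=\mathbf cJ_w\mathbf b$, where the $J_q$ are integer $s\times s$ matrices and $\mathbf c,\mathbf b$ are an integer row and column. Let $\mathcal Z(f)$ be the set of words on all of whose non-empty factors $f$ vanishes. A bi-infinite sequence is \emph{valid} if all its finite factors lie in $\mathcal Z(f)$.
\end{Definition}

We use three constructions.
\begin{enumerate}
\item[(T1)] A sum of tests is a test, the sizes add, and $\mathcal Z(f+f')=\mathcal Z(f)\cap\mathcal Z(f')$.
\item[(T2)] Consider a deterministic automaton with $a$ states and registers $z\in\mathbb Z^j$, where each transition applies an integer affine map to $z$. Let its output be the square of an integer affine function of $z$, chosen by the last state. This is a test of size $a(j+1)^2$: store $(1,z)\otimes(1,z)$ in a block of coordinates belonging to the current state. With $j=0$, we can forbid the words of any regular language as factors.
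\item[(T3)] Given $k$ and a test $f$ of size $s$, assign the value $f(q_1q_{k+1}\cdots q_{(i-1)k+1})$ to $q_1\cdots q_{ik}$, and $0$ to words whose length is not divisible by $k$. This is a test of size $ks$, with one block for each residue modulo $k$.
\end{enumerate}

\begin{Lemma}[From tests to systems]\label{lem:test}
Let $f$ be a test of size $s$ over $Q$, and let $Z$ be the union of all enforceable subsets of $\mathcal Z(f)$. Define $\Sigma$, of order $s+r$, by
\[
A_q=\diag(J_q,I_r),\qquad B_q=\diag(\mathbf b,I_r),\qquad C_q=\diag(\mathbf cJ_q,I_r),\qquad x_0=0 .
\]
Then $L\subseteq\{\varepsilon\}\cup QZ$ for every admissible pair $(L,\bar\Sigma)$, and $c_r(\Sigma)=h(Z)$.
\end{Lemma}

\begin{proof}
We have $C_qA_vB_{q_0}=\diag(f(vq),I_r)$, whereas $\bar C_q\bar A_v\bar B_{q_0}$ has rank at most $r$. By Lemma~\ref{lem:markov}, $f(vq)=0$ whenever $q_0vq\in\Fact(L)$. So each language $\{w\mid q_0w\in L\}$ is an enforceable subset of $\mathcal Z(f)$. This proves the inclusion and $c_r(\Sigma)\le h(Z)$. Conversely, $Z$ is enforceable and time-invariant. The model obtained by deleting the first $s$ states is exact on $Z$.
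\end{proof}

Under full control, compactness shows that $Z\ne\emptyset$ if and only if a valid sequence exists. The factors of valid sequences then belong to $Z$.

\begin{proof}[Proof of Theorem~\ref{th:complexity}]
\emph{Upper bounds.} Steps 1 and 2 of Algorithm~\ref{alg} take time elementary in $\tau$, $N$ and the input size. The function $\tau$ is defined by $\nu+1$ nested iterations with an elementary control $g$. It is thus bounded by the Ackermann function of a primitive recursive function of $\nu+D$, see \cite{FFSS11,Sch16}. Since $N$ is primitive recursive in $\tau,\nu,D,b$, the upper bound in (iii) follows.

Under full control we can use $V$, with $\theta=1$, in place of $P$. Let $\mathcal O(s)=\bigcap\ker(\tilde C_q\tilde A_v)$, the intersection being over the prefixes $vq$ of $s$. By \eqref{eq:gram},
\[
e(us)=e(u)+\sum_{vq\text{ prefix of }s}\tr\bigl(\tilde C_q\tilde A_vG(u)\tilde A_v^\T\tilde C_q^\T\bigr)+e'(s),
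\]
where $e'(s)\ge0$ does not depend on $u$ and vanishes for $s\in V$. For $s\in V$ we therefore have $V/s=\{u\in V\mid\mathrm{im}\,G(u)\subseteq\mathcal O(s)\}$. So $\mathrm{codim}\,\mathcal O(s)$ is a rank function of height $n+r$ for $V$.

Let $N=N(n+r,b)$. A block set $W$ from Lemma~\ref{lem:block} satisfies $\Fact(W^*)\subseteq V$, and $\Fact(W^*)$ is enforceable under full control. Hence Theorem~\ref{th:horizon}(ii) holds for this $N$, with $\max_{\bar\Sigma}|V[N]|$ in place of $a_N$. This maximum is computable in time elementary in $N$ and the input size. Moreover, $\Fact(W^*)$ has an NDFA with at most $ND^N+1$ states. Since $N$ arises from $n+r+1$ exponentiations, the upper bounds in (i) and (ii) follow.

\medskip\emph{Nested counters.} Fix $k\ge2$. A letter consists of four bits: a mark, a tick, an overflow and a digit. The overflow may be $1$ only if the tick is $1$. The positions in one residue class modulo $k$ form a \emph{track}. A \emph{row} consists of the letters of a track from one tick up to, but excluding, the next tick. The digits of a row $y$ spell a binary number $\val(y)$, most significant digit first. We impose the following rules.
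\begin{enumerate}
\item[(R1)] Exactly every $k$th letter is marked.
\item[(R2)] The tick of a letter is $1$ if the preceding letter is marked. Otherwise it equals the overflow of the preceding letter.
\item[(R3)] If $y,y'$ are consecutive rows of a track and $o$ is the overflow of the first letter of $y'$, then $\val(y)+1=o\,2^{|y'|}+\val(y')$.
\end{enumerate}
By (T2), the first two rules are given by a test of size $O(k)$. On a single track, (R3) is checked by two registers which read $yy'$ followed by a tick. By (T3) and (T1), all three rules are given by a test of size $O(k)$ over a fixed alphabet.

Number the tracks $1,\dots,k$ in order, with track $k$ marked. By (R2), track $1$ is divided into rows of length $T_1=1$. Suppose that track $i$ is divided into rows of length $T_i$. Then (R3) says exactly that these rows count modulo $2^{T_i}$, and that an overflow occurs at the start of precisely the rows of value $0$. The overflows on track $i$ are thus $T_{i+1}=T_i2^{T_i}$ letters of that track apart. For $i<k$, they determine the ticks of track $i+1$. Hence valid sequences exist, and each of their periods is at least $T_{k+1}\ge\tow(k)$.

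\medskip\emph{Tilings.} Consider a set of Wang tiles with colours $0,\dots,\chi-1$ and a distinguished seed tile. Let the marked letters also carry a tile, and add two rules.
\begin{enumerate}
\item[(R4)] Adjacent tiles in a row of track $k$ match. A marked letter with overflow carries the seed.
\item[(R5)] If $y,y'$ are consecutive rows of track $k$ and $y'$ does not start with an overflow, then the top colours of $y$ and the bottom colours of $y'$ spell the same number in base $\chi$.
\end{enumerate}
By (T2), with unmarked letters skipped, these rules are given by a test of polynomial size. A valid sequence now exists if and only if the rectangle of width $T_k$ and height $2^{T_k}$ can be tiled with the seed in its lower left corner.

This question is \textsc{Tower}-hard. Indeed, the standard simulation \cite{vEB97} assigns to a Turing machine a tile set with a seed. The quadrant can be tiled if the machine runs forever. If it halts in $t$ steps, then some square of side $O(t)$ cannot be tiled from the seed. Apply this to a machine which writes a given input, runs a decision procedure with a tower time bound, and loops instead of accepting. An elementary value of $k$ then suffices.

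\medskip\emph{Two modes.} Let $f$ be a test of size $s$ over $\Gamma$, and let $j=\max\{\lceil\log|\Gamma|\rceil,\lceil3/\eta\rceil\}$. Name the two modes $0$ and $1$. Let $\mathcal C$ be the set of words
\[
1^{j+1}0\,p_10\,p_20\cdots p_j0,\qquad p_1,\dots,p_j\in\{0,1\}^j,
\]
which have length $l=j^2+2j+2$. Such a word encodes the image of $p_1$ under a fixed surjection onto $\Gamma$. In a concatenation of codewords, $1^{j+1}$ occurs only at their beginnings.

Forbid the words of length $l+j$ which do not contain $1^{j+1}$. Forbid the words of length $l+j+1$ which start with $1^{j+1}$ and are not in $\mathcal C1^{j+1}$. Add the test which equals $f$ of the decoded word on $\mathcal C^*$ and vanishes elsewhere. The latter is the product of $f$ with a decoder having $O(l2^j)$ states. The sum has size $O(sl2^j)$, and its valid sequences are exactly the encodings of the valid sequences of $f$.

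If there are any, their factors have entropy at least $j(j-1)/l\ge1-3/j\ge1-\eta$, because $p_2,\dots,p_j$ are free. Together with the tiling test and Lemma~\ref{lem:test}, this proves the hardness in (i).

For (ii), encode (R1)--(R3) alone, with a fixed $j$. Lemma~\ref{lem:test} gives a feasible system of order $O(k)$. An NDFA accepting a non-empty admissible language has a cycle on an accepting path, labelled by a word $v$ no longer than the number of states. By Lemma~\ref{lem:test}, the bi-infinite repetition of $v$ is valid. Its period $|v|$ is a multiple of $l$, and $|v|/l$ is a period of the decoded sequence. Hence $|v|\ge\tow(k)$.

\medskip\emph{Partial control.} A reset counter machine has a finite control graph and counters with non-negative integer values, initially zero. Each transition increments, decrements or resets one counter. A decrement is impossible at zero. Reachability of a target control state is \textsc{Ackermann}-hard \cite{Schn10,Sch16}.

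Take as modes the transitions, two letters $\mathsf{start}$ and $\mathsf{stop}$, and a letter $\mathsf{claim}_i$ for each counter. Let $\mathcal E$ consist of the singletons $\{\mathsf{claim}_i\}$ and the set $E_0$ of all other modes. For a path $\pi$ from the initial control state, let $z_i(\pi)\in\mathbb Z$ be the value of counter $i$ when decrements are never blocked. By (T2), there is a test $f$ of polynomial size with
\[
f(\mathsf{claim}_i\,\mathsf{claim}_{i'})=1,\qquad
f(\mathsf{start}\,\pi\,\mathsf{claim}_i)=(z_i(\pi)+1)^2,\qquad
f(\mathsf{start}\,\pi\,\mathsf{stop})=1\ \text{ if $\pi$ ends in the target},
\]
and $f=0$ on all other words.

Suppose that a legal run $\pi$ reaches the target, and that $L\subseteq\mathcal Z(f)$ is non-empty and enforceable. Two claims cannot be consecutive, so $wE_0\subseteq L$ for some $w\in L$. After $w\,\mathsf{start}$ and any prefix of $\pi$, no claim is allowed, so all of $E_0$ must be. Thus $w\,\mathsf{start}\,\pi\,\mathsf{stop}\in L$, a contradiction.

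Suppose that the target is unreachable. Let the supervisor allow only $\mathsf{claim}_i$ when the current word ends in some $\mathsf{start}\,\pi$ with $z_i(\pi)=-1$, and allow $E_0$ otherwise. Every claim is then correct and is not followed by a claim. A counter cannot become negative without taking the value $-1$. So a factor $\mathsf{start}\,\pi\,\mathsf{stop}$ occurs only if $\pi$ is a legal run, and such a run does not end in the target. The resulting language is a non-empty enforceable subset of $\mathcal Z(f)$.

By Lemma~\ref{lem:test}, feasibility is equivalent to unreachability. As \textsc{Ackermann} is closed under complement, (iii) follows.
\end{proof}

\begin{Theorem}[Limits of computability]\label{th:undec}
Assume full control, with the number of modes part of the input.
\begin{enumerate}
\item[(i)] For every fixed $r$, it is undecidable whether $c_r(\Sigma)>0$.
\item[(ii)] If time-invariance of $L$ is omitted from \eqref{eq:cap} and $x_0\ne0$ is allowed, then no algorithm computes the supremum to within $1/3$, even for $r=0$.
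\end{enumerate}
\end{Theorem}

\begin{proof}
It is undecidable whether an integer polynomial $\psi(z_1,\dots,z_j)$ has a zero in non-negative integers \cite{Mat93}. Take letters $a_1,\dots,a_j$, and call $v_z=a_1^{z_1}\cdots a_j^{z_j}$ a \emph{sorted} word. Registers holding all monomials of degree at most $\deg\psi$ in the letter counts are updated affinely. So (T2) can output $\psi(z)^2$.

(i) Add two separators $\#,\#'$. Forbid $a_ia_{i'}$ for $i>i'$, and give the value $\psi(z)^2$ to $v_z$ enclosed between two separators. If $\psi$ has no zero, every word of $\mathcal Z(f)$ has at most one separator, so $|\mathcal Z(f)[N]|$ grows polynomially. If $\psi(z)=0$, then $\mathcal Z(f)$ contains the enforceable language $\Fact(\{\#v_z,\#'v_z\}^*)$, which has positive entropy. Apply Lemma~\ref{lem:test}.

(ii) Add one separator $\#$. Let $f=1$ on unsorted words without $\#$, let $f(v_z\#)=\psi(z)^2$, and let $f=0$ elsewhere. Take $A_q=J_q$, $B_q=0$, $C_q=\mathbf cJ_q$ and $x_0=\mathbf b$. The largest admissible language for the zero model consists of the sorted words and of all extensions of words $v_z\#$ with $\psi(z)=0$. Its entropy is $0$ if $\psi$ has no zero, and $\log D\ge1$ otherwise.
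\end{proof}

\section{NUMERICAL EXAMPLE}\label{sec:example}

We compute the capacity of a small system and show that no regular language attains it. Let $Q=\{1,2,3\}$, $K=Q^*$ and $x_0=0$, assume full control, and take
\[
A_1=\begin{bmatrix}1&1&0\\0&1&0\\0&0&1\end{bmatrix},\quad A_2=A_1^{-1},\quad A_3=I_3,\quad
B_3=\begin{bmatrix}0&0\\1&0\\0&1\end{bmatrix},\quad
C_3=\begin{bmatrix}1&0&0\\0&0&1\end{bmatrix},
\]
with $B_1,B_2,C_1,C_2$ zero. Let $\Delta(v)$ be the number of $1$s in $v$ minus the number of $2$s. The only non-zero Markov parameters are $C_3A_vB_3=\diag(\Delta(v),1)$. A model of order $1$ can match one of them only if $\Delta(v)=0$.

So every language admissible for $r=1$ lies in the set $L_\ast$ of words in which $1$ and $2$ occur equally often between any two consecutive $3$s. This set is enforceable and time-invariant. The model which keeps only the third state is exact on it. Hence $c_1(\Sigma)=h(L_\ast)$.

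The blocks $3v$ with $v\in\{1,2\}^*$ and $\Delta(v)=0$ have the generating function $\Psi(z)=z/\sqrt{1-4z^2}$. That of $L_\ast$ is
\begin{equation}\label{eq:gf}
\frac1{1-2z}+\frac{z}{(1-2z)^2\,(1-\Psi(z))}.
\end{equation}
Its first positive singularity is $z=1/\sqrt5$. Therefore $c_1(\Sigma)=\log\sqrt5\approx1.161$, compared with $\log3\approx1.585$ for unrestricted switching.

Now let an NDFA with $k$ states accept a subset $L$ of $L_\ast$. Consider the moments between two consecutive $3$s on accepting paths. At such a moment, the automaton state determines the imbalance $\Delta$ accumulated since the last $3$. Otherwise two accepting paths could be spliced at that state to produce an unbalanced block. The imbalance inside blocks thus takes at most $k$ values, and it stays in $[-k,k]$.

Hence some balanced blocks never occur. The generating function of the remaining blocks is less than $1$ at $1/\sqrt5$, and by continuity also slightly beyond that point. Substituting it for $\Psi$ in \eqref{eq:gf} gives $h(L)<\log\sqrt5$. So Theorem~\ref{th:regular} fails for $\delta=0$.

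Small automata nevertheless come close. Bounding the imbalance inside blocks by $1$, $2$ or $3$ gives regular languages with $2^{h}$ equal to $2$, about $2.170$ and about $2.214$, against $\sqrt5\approx2.236$. The last two values are the largest roots of $\lambda^3-\lambda^2-3\lambda+1$ and $\lambda^3-4\lambda-2$. For each of these languages, the reachability space of \cite{BPWL14} is $\mathbb R^3$ and the unobservability space is $\{0\}$. The algorithm of \cite{BPWL14} therefore removes no state, although order $1$ is possible.

\section{CONCLUSIONS}

For exact reduction of a DTLSS, regular restrictions come arbitrarily close in entropy to all prefix closed ones, under full or partial control of the modes. For time-invariant restrictions the best entropy at each order is attained, and for rational data it can be approximated together with an automaton and a reduced model. The algorithm settles computability and is not meant for direct use. By Theorem~\ref{th:complexity}, efficient methods must rely on additional structure or give up the optimality guarantee. Finding such structure, and treating reduction with a prescribed non-zero error, remain open.

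\end{document}
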